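# The Memory Cost of Tracking: When Shampoo's Matrix Is Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

Sarkar, Mandal and Wells showed that Shampoo tracks a moving optimum at the minimax rate, but with a ridge so large that the method approaches momentum SGD. We determine when storing a matrix is necessary for tracking. In our model an $m\times n$ optimum diffuses by $\Delta$ per entry and per round, the objectives are $\mu$-strongly convex, and the gradient noise has row covariance $\Sigma$ in an unknown basis. One-sided Shampoo with a vanishing ridge attains the error $(1+o(1))\,n\Delta\operatorname{tr}\Sigma^{1/2}/\mu$ of a Kalman filter that knows $\Sigma$. Our main theorem is a lower bound for arbitrary algorithms with bounded state. For bounded spectra and $n/m\ll\Delta\ll1$, every algorithm with $o(m^2)$ bits has error at least $(1-o(1))\,n\Delta\sqrt{m\operatorname{tr}\Sigma}/\mu$, which is exactly the error of stateless SGD. The drift condition is sharp for bounded $n$: when $\Delta\ll1/m$, nearly linear memory attains the Kalman error. For arbitrary spectra and fast enough drift, we determine the tradeoff between memory and error up to a logarithmic factor in memory. We also show that two-sided Shampoo can beat every algorithm with $o(m^{9/5})$ bits by a polynomial factor.

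## 1 Introduction

Consider a parameter $W\in\mathbb R^{m\times n}$ that must follow a moving minimizer, using one noisy gradient per round:
$$
W_t^\star=\arg\min_W F_t(W),\qquad G_t=\nabla F_t(W_t)+\Xi_t. \tag{Opt}
$$
Shampoo [2] preconditions its steps with a running average of the $m\times m$ matrices $G_tG_t^{\mathsf T}$. When $m\gg n$, this factor is far larger than the parameter. When $n=1$, it is the full second-moment matrix.

Sarkar, Mandal and Wells [1] proved that Shampoo attains the minimax tracking rate under a squared path-variation budget. Under sublinear variation their ridge diverges, so the normalized preconditioner tends to the identity. Their hard instances are also one-dimensional. This leaves a first question: *can Shampoo with a small ridge exploit the geometry of the noise, and do so optimally?*

Beating SGD or Adam would not show that the matrix is needed, because some other cheap method might do equally well. In stationary problems, averaged SGD attains the optimal asymptotic covariance with linear memory [3]. The second question is therefore: *does drift make a stored matrix necessary for every algorithm?*

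Implementations often compress the factor to save memory, which suggests a third question: *what is the best tracking error attainable with a given number of bits?*

### 1.1 Our Contributions

We answer these questions for an optimum that moves as a martingale.

1. **A memory lower bound for all algorithms.** Theorem 1 bounds the tracking error of every randomized procedure with $M$ bits of state. It allows unlimited computation and unlimited time to learn the noise. The hard instances are isotropic quadratics with independent Gaussian noise.

2. **A matching tradeoff between memory and error.** Let $\lambda_1\ge\dots\ge\lambda_m$ be the noise spectrum. Under an explicit condition on the drift, the minimax error with about $mr$ bits has order
$$
\frac{n\Delta}{\mu}\Big(\sum_i\sqrt{\lambda_i}+\sqrt{m\textstyle\sum_{i>r}\lambda_i}\Big)+mn\Delta^2
$$
for bounded condition number. A sketched Shampoo of rank $2r$ attains it (Theorem 2 and Corollary 1).

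3. **Exact constants and a transition in the drift speed.** For bounded $n$ and a bounded spectrum with limiting law $\nu$, Theorem 3 gives these minimax errors, in units of $mn\Delta/\mu$.

| | Nearly linear to $o(m^2)$ bits | Nearly quadratic memory |
|---|---|---|
| $m\Delta\to\infty$ | $(\int\lambda\,d\nu)^{1/2}$, attained by SGD | $\int\sqrt\lambda\,d\nu$, attained by Shampoo |
| $m\Delta\to0$ | $\int\sqrt\lambda\,d\nu$ | $\int\sqrt\lambda\,d\nu$ |

4. **A separation for two-sided Shampoo.** Theorem 4 gives problem classes on which the usual quarter-power update is minimax optimal and polynomially better than every low-memory procedure.

### 1.2 Related Work

The tracking bounds in [1, 4, 5] do not restrict memory. That the inverse square root of the noise covariance is the right gain for random-walk drift is classical in adaptive filtering [6]. Aitchison [7] connects this fact to adaptive optimizers. The oracle error in our theorems is thus known. The new question is which algorithms can reach it.

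Memory lower bounds are known for Lipschitz convex optimization [8, 9, 10], streaming linear prediction [11, 12] and continual learning [13]. Two results are closer to preconditioning. Ghashami et al. [14] bound the space needed to approximate a covariance matrix, and [15] bounds the length of an encoded preconditioner for a specified class of regression methods. A tracking algorithm need not approximate any matrix, so neither result applies to it. We know of no earlier bound showing that all subquadratic-memory algorithms fail to exploit anisotropic noise in tracking.

Our upper bounds build on existing methods. One-sided Shampoo is analyzed in [16, 17], and the potential argument comes from AdaGrad [18]. Sketchy [19] combines these methods with Frequent Directions [14]. We add back the mean discarded eigenvalue, whereas Sketchy adds back the largest. This gives a tail term of order $\sqrt{m\tau_r}$ in place of $m\sqrt{\tau_r/r}$, where $\tau_r=\sum_{i>r}\lambda_i$. Flat tails also appear in [20]. Our slow-drift procedure evaluates a matrix polynomial from samples, as in [21]. A different form of matrix-free preconditioning appears in [22].

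## 2 Preliminaries

The norm $\|\cdot\|$ and inner product are Euclidean or Frobenius. For a positive definite operator $\mathcal B$, put $\|X\|_{\mathcal B}^2=\langle X,\mathcal BX\rangle$. We write $[x]_+=\max\{x,0\}$ and use $I(\cdot\,;\cdot)$ for mutual information. Logarithms are natural. Unless stated otherwise, $c$ and $C$ are positive universal constants.

### 2.1 Problem Setup

We use the predictable framework of [1] on the whole space $\mathbb R^{m\times n}$, with filtration $(\mathcal F_t)$. Write
$$
E_t=W_t-W_t^\star,\qquad H_t=\nabla F_t(W_t),\qquad \Omega_t=W_{t+1}^\star-W_t^\star .
$$

**Assumption 1 (Predictable objectives).** Each $F_t$ is $\mathcal F_{t-1}$-measurable, $\mu$-strongly convex and $L$-smooth. The gradient $G_t=H_t+\Xi_t$ is $\mathcal F_t$-measurable, and $W_1=W_1^\star=0$.

**Assumption 2 (Noise geometry).** There is a fixed, unknown matrix $\Sigma\ne0$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_m\ge0$ such that, conditionally on $\mathcal F_{t-1}$,
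$$
\mathbb E\,\Xi_t=0,\qquad \mathbb E\,\Xi_t\Xi_t^{\mathsf T}=n\Sigma,\qquad \mathbb E\big[\|\Xi_t\|^2\Xi_t\Xi_t^{\mathsf T}\big]\preceq\chi n^2(\operatorname{tr}\Sigma)\Sigma .
$$
Here $\chi\ge3$, so independent $N(0,\Sigma)$ columns are allowed.

**Assumption 3 (Diffusive drift).** Conditionally on $\mathcal F_{t-1}$ and $G_t$, the vector $\operatorname{vec}\Omega_t$ has mean zero and covariance at most $\Delta^2I_{mn}$.

The expected squared path variation is then at most $Tmn\Delta^2$. Unlike the budget in [1], Assumption 3 prevents the drift from having a trend or concentrating its whole budget in the noisiest direction.

Let $\mathcal M$ be the class of problems satisfying these assumptions with given $\mu,L,\chi,\Delta$ and spectrum. Put $\kappa=L/\mu$ and $\tau_r=\sum_{i>r}\lambda_i$.

**Definition ($M$-bit procedure).** A procedure has a state $S_t\in\{0,1\}^M$, with $S_1$ fixed, and updates by
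$$
(S_{t+1},\,W_{t+1}-W_t)=\phi_t(S_t,G_t,\varrho).
$$
The seed $\varrho$ is independent of the problem, reusable and free of charge. The measurable maps $\phi_t$ may depend on the horizon and on all parameters of $\mathcal M$.

Thus $M$ measures optimizer state, and SGD has $M=0$. The weights and the current gradient have infinite precision. A method that reads its weights can keep a copy in its state. Define
$$
\mathfrak R(M)=\liminf_{T\to\infty}\ \inf_{\mathcal A:\ M\text{ bits}}\ \sup_{\mathcal M}\ \frac1T\sum_{t=1}^T\mathbb E\|E_t\|^2 .
$$
For a single procedure, $\mathcal E(\mathcal A)$ denotes $\limsup_T\sup_{\mathcal M}$ of the same average.

**Algorithm 1 (One-sided Shampoo of rank $k$).** The inputs are $k\le m$, a step $\eta$, a ridge $\varepsilon$, a clipping level $K$ and $\beta_2=1-b$. Start from $D_0=0$ and $c_0=0$. In round $t$:

1. Set $\hat G_t=G_t\min\{1,K/\|G_t\|\}$ and $\tilde D_t=\beta_2D_{t-1}+b\,\hat G_t\hat G_t^{\mathsf T}$.
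2. Form $N_t$ by capping the eigenvalues of $\tilde D_t$ at its $(k+1)$st largest eigenvalue. If $k=m$, set $N_t=0$.
3. Set $D_t=\tilde D_t-N_t$ and $c_t=\beta_2c_{t-1}+\operatorname{tr}N_t/m$.
4. Set $B_t=(D_t+(c_t+\varepsilon)I)^{1/2}$ and $W_{t+1}=W_t-\eta B_t^{-1}G_t$.

In step 3, $D_t$ is stored through a rounded $m\times k$ factor, with operator-norm error at most $b\varepsilon$ in $D_t$. The scalar $c_t$ is rounded up by at most $b\varepsilon$. For $k=m$, this is one-sided Shampoo with clipped statistics.

## 3 Main Results

We begin with the lower bound.

**Theorem 1 (Tracking with bounded state).** *Let $w\ge1$ and $nw<r\le m-2$ be integers with $\tau_r>0$. Put*
$$
s^2=\frac{\tau_r}{m-r},\qquad \vartheta=\frac{2M+mn\log w}{(r-nw)(m-r)} .
$$
*Then*
$$
\mathfrak R(M)\ \ge\ \underbrace{[1-\vartheta]_+^2}_{\text{stored information}}\ \underbrace{n(m-r-1)\frac{\Delta s}{\mu}}_{\text{error under white noise}}\ \underbrace{\tanh\frac{w\mu\Delta}{s}}_{\text{finite window}} . \tag{1}
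$$
*For every $M$, we also have*
$$
\mathfrak R(M)\ge\max\Big\{\frac{n\Delta}{\mu}\operatorname{tr}\Sigma^{1/2},\ mn\Delta^2\Big\}. \tag{2}
$$

Bound (2) is the classical oracle bound. Bound (1) says that $M$ bits are worth about $M/m$ directions of the noise, and that the last $w$ gradients are worth $nw$ more. The rest of the noise is as harmful as white noise of the same power. The proof also gives (1) at each finite horizon $T>w+1$, multiplied by $1-(w+1)/T$.

**Theorem 2 (Shampoo with a vanishing ridge).** *Let $1\le r\le m$ and $0<\delta\le1/4$. Run Algorithm 1 with $k=\min\{2r,m\}$ and*
$$
\eta=\sqrt n\,\Delta,\qquad \varepsilon=\Big(\frac{\eta L}{\delta}\Big)^2,\qquad K=\frac{\sqrt\chi\,n\tau_0}{L\Delta},\qquad 1-\beta_2=\frac{\delta^2\varepsilon}{\kappa(K^2+\varepsilon)} .
$$
*It uses at most $Cmr\ell$ bits, where $\ell=\log\big(\chi\kappa mn/\delta+\tau_0/(L\Delta)^2\big)$, and*
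$$
\mathcal E\le\frac1{1-2\delta}\Bigg\{\underbrace{\frac{n\Delta}{\mu}\operatorname{tr}\Sigma^{1/2}}_{\text{oracle error}}+\underbrace{\frac{3n\Delta}{\mu}\sqrt{m\tau_r}}_{\text{compression}}+\underbrace{\frac{10\kappa}{\delta}mn\Delta^2}_{\text{second order in }\Delta}\Bigg\}. \tag{3}
$$

The preconditioner includes the current gradient, and the curvature may change in every round. With $\delta=\sqrt\Delta$, the ridge vanishes as $\Delta\to0$. For $r=m$, bound (3) then matches (2) with constant one.

**Corollary 1 (Tradeoff between memory and error).** *Let $8n\le r\le m/2$, and suppose that $\mu\Delta\ge(n/r)\sqrt{\tau_r/m}$. Define*
$$
\Phi_r=\frac{n\Delta}{\mu}\Big(\operatorname{tr}\Sigma^{1/2}+\sqrt{m\tau_r}\Big).
$$
*With $\ell$ evaluated at $\delta=1/4$,*
$$
\mathfrak R(\lfloor mr/16\rfloor)\ge c\,(\Phi_r+mn\Delta^2),\qquad \mathfrak R(\lceil Cmr\ell\rceil)\le C\,(\Phi_r+\kappa mn\Delta^2).
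$$

For bounded $\kappa$, a low-rank sketch is therefore an optimal use of memory in this range, up to the word length $\ell$. This holds for every spectrum.

The dependence on memory can be steep. Take $n=1$ and bounded $\kappa$, let $\Sigma$ be a projector of even rank $k\asymp m^{1/3}$, and let $\mu\Delta=\sqrt{2/(mk)}$. Raising the memory from $mk/32$ bits to $O(mk\log m)$ bits lowers the minimax error by a factor of order $m^{1/3}$.

For bounded spectra we can identify the constants exactly.

**Theorem 3 (Exact minimax errors).** *Let $m\to\infty$ and $\Delta\to0$, with $\mu,L,\chi$ fixed and with $n,M$ depending on $m$. Suppose that $\lambda_1\le1$ and that the empirical law of the eigenvalues converges weakly to a law $\nu$ with positive mean. Put $\bar{\mathfrak R}=\mu\,\mathfrak R(M)/(mn\Delta)$.*

*(i) If $m\Delta/n\to\infty$ and $M=o(m^2)$, then $\bar{\mathfrak R}\to(\int\lambda\,d\nu)^{1/2}$. SGD attains this limit.*

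*(ii) If $M\ge Cm^2\log(mn/\Delta)$, then $\bar{\mathfrak R}\to\int\sqrt\lambda\,d\nu$. Algorithm 1 with $k=m$ attains this limit.*

*(iii) If $m\Delta\to0$ and $M\ge Cmn\log(mn/\Delta)$, then $\bar{\mathfrak R}\to\int\sqrt\lambda\,d\nu$.*

The two limits differ unless $\nu$ is a point mass. Part (i) covers momentum, Adam, Muon, and blocked or low-rank preconditioners whenever their state fits in $o(m^2)$ bits. In the worst case over the eigenbasis of $\Sigma$, none of them improves on SGD by any fixed percentage.

The threshold compares two time scales. A gradient remains informative about the optimum for about $1/\Delta$ rounds. For bounded $n$, applying $\Sigma$ to a vector by sampling takes about $m$ rounds. The matrix must be stored when its action cannot be recomputed before the data become stale.

## 4 Two-Sided Shampoo

We now return to the update of [1], without momentum, projection or bias correction, and with clipped statistics:
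$$
\begin{gathered}
D_t^L=\beta_2D_{t-1}^L+b\,\hat G_t\hat G_t^{\mathsf T},\qquad D_t^R=\beta_2D_{t-1}^R+b\,\hat G_t^{\mathsf T}\hat G_t,\\
W_{t+1}=W_t-\eta\,(D_t^L+\varepsilon I)^{-1/4}G_t\,(D_t^R+\varepsilon I)^{-1/4}.
\end{gathered} \tag{4}
$$
Both factors start at zero.

**Theorem 4 (Polynomial separation).** *Let $\Sigma$ be a projector of even rank $k\ge16n$, and suppose that*
$$
\mu\Delta\ge n\sqrt{2/(mk)},\qquad L\Delta\le(k/m)^3k^{-1/4}.
$$
*Take $\eta=\Delta(nk)^{1/4}$, $\varepsilon=16\eta^2L^2$ and $K$ as in Theorem 2. For $\beta_2$ sufficiently close to one, update (4) has $\mathcal E\le Cnk\Delta/\mu$. In contrast,*
$$
\mathfrak R(\lfloor mk/32\rfloor)\ge c\,\sqrt{m/k}\ \frac{nk\Delta}{\mu}.
$$

By (2), update (4) is minimax optimal up to a constant on this class. For example, take $k\asymp m^{4/5}$, $L\Delta=(k/m)^3k^{-1/4}$ and $n\kappa=o(m^{1/10})$. Two-sided Shampoo then beats every procedure with $o(m^{9/5})$ bits by a factor of order $m^{1/10}$.

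## 5 Conclusion

Under diffusive drift, Shampoo's stored matrix yields the optimal dependence on the noise spectrum. When the drift is fast relative to the dimension, no procedure with subquadratic state recovers any fixed fraction of this gain. When the drift is slow, the matrix can be dispensed with.

The lower bound concerns tall matrices and vectors, and it is a worst case over the noise eigenbasis. We have not determined the exact low-memory error when $1\lesssim m\Delta\lesssim n$, or the exact error when $M\asymp m^2$. Our guarantees are in expectation, and our tuning uses the class parameters.

## A Appendix

Write $\overline{\mathbb E}X_t=T^{-1}\sum_{t\le T}\mathbb EX_t$ and $\Gamma=\overline{\mathbb E}\langle E_t,H_t\rangle$. Strong convexity and co-coercivity give
$$
\mu\|E_t\|^2\le\langle E_t,H_t\rangle,\qquad \|H_t\|^2\le L\langle E_t,H_t\rangle. \tag{5}
$$
In particular, the average tracking error is at most $\Gamma/\mu$. Terms written $o_T(1)$ vanish as $T\to\infty$, uniformly over $\mathcal M$.

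### A.1 Proof of Theorem 1

**Lemma 1 (Inverse moment of a distance).** *Let $\xi\sim N(0,\Sigma)$, and let $a$ be its distance from a fixed subspace of dimension $k$. If $\tau_{k+2}>0$, then $\mathbb Ea^{-2}\le1/\tau_{k+2}$.*

*Proof.* By eigenvalue interlacing, $a^2=\sum_{i\le m-k}\lambda_i'g_i^2$ with $\lambda_i'\ge\lambda_{k+i}$ and independent standard normals $g_i$. Hence $a^2\ge Q:=\sum_i\omega_ig_i^2$, where $\omega_i=\min\{\lambda_{k+i},\lambda_{k+3}\}$. At least three weights are positive, so $\mathbb EQ^{-1}<\infty$. Gaussian integration by parts gives
$$
1=\sum_i\mathbb E\frac{\omega_ig_i^2}{Q}=\sum_i\mathbb E\Big[\frac{\omega_i}{Q}-\frac{2\omega_i^2g_i^2}{Q^2}\Big]\ge\Big(\sum_i\omega_i-2\lambda_{k+3}\Big)\mathbb EQ^{-1}=\tau_{k+2}\,\mathbb EQ^{-1}.\qquad\square
$$

From now on in this subsection, $\Sigma=U\operatorname{diag}(\lambda_i)U^{\mathsf T}$ with $U$ Haar distributed on the orthogonal group.

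**Lemma 2 (Denoising with limited information).** *Let $I(A;U)\le J$. Given $(A,U)$, let $z\sim N(0,I_m)$ and $\xi,\xi_1,\dots,\xi_p\sim N(0,\Sigma)$ be independent. Put $y=\sqrt\rho\,z+\xi$, where $\rho\ge0$. Suppose that $p+1<r\le m-2$ and $s^2=\tau_r/(m-r)>0$. Every estimator $\hat z(A,\xi_1,\dots,\xi_p,y)$ satisfies*
$$
\mathbb E\|z-\hat z\|^2\ge\Big[1-\frac{2J}{(r-p-1)(m-r)}\Big]_+^2(m-r-1)\frac{s^2}{s^2+\rho}.
$$

*Proof. Step 1: reveal more noise samples.* Extend the sequence to $\xi_1,\dots,\xi_{r-1}$. The chain rule and data processing give
$$
\sum_{k=p}^{r-2}I(A;\xi_{k+1}\mid\xi_{\le k})\le I(A;U)\le J.
$$
Choose $k$ whose term is at most $J'=J/(r-p-1)$. We may take $\xi=\xi_{k+1}$ and give the estimator all of $\xi_{\le k}$.

*Step 2: find a direction that remains hidden.* Let $\mathcal V$ be the orthogonal complement of $\operatorname{span}(\xi_{\le k},y)$. Since $\Sigma$ has rank greater than $r$, the dimension of $\mathcal V$ is almost surely $q=m-k-1\ge m-r+1\ge3$. Let $u$ be the projection of $z$ onto $\mathcal V$. Put $\hat u=u/\|u\|$ and $\mathcal G=\sigma(\xi_{\le k},y,\|u\|)$.

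The joint law of $(\xi_{\le k+1},z)$ is orthogonally invariant. Given $\mathcal G$, the vector $\hat u$ is therefore uniform on the unit sphere of $\mathcal V$. Moreover,
$$
I(A;\hat u\mid\mathcal G)\le I(A;\xi,z\mid\xi_{\le k})=I(A;\xi\mid\xi_{\le k})\le J'.
$$
A uniform unit vector in dimension $q$ satisfies $\mathbb Ee^{\langle x,\hat u\rangle}\le e^{\|x\|^2/(2q)}$. Apply the Donsker–Varadhan inequality conditionally, with $x=q\bar u$ and $\bar u=\mathbb E[\hat u\mid\mathcal G,A]$. It gives $\mathbb E\|\bar u\|^2\le2J'/q$.

The estimator is $(\mathcal G,A)$-measurable. Projecting its error onto $\mathcal V$ and using Cauchy–Schwarz, we obtain
$$
\mathbb E\|z-\hat z\|^2\ge\mathbb E\big[\|u\|^2(1-\|\bar u\|^2)\big]\ge\frac{\big(\mathbb E\sqrt{1-\|\bar u\|^2}\big)^2}{\mathbb E\|u\|^{-2}}\ge\frac{[1-2J'/q]_+^2}{\mathbb E\|u\|^{-2}}. \tag{6}
$$

*Step 3: compute the hidden length.* Project all vectors orthogonally to $\operatorname{span}(\xi_{\le k})$. Write the projection of $\xi$ as $ae$, with $\|e\|=1$, and that of $z$ as $ge+z'$, with $z'\perp e$. The variables $a$, $g\sim N(0,1)$ and $\|z'\|^2\sim\chi_q^2$ are independent.

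In the plane spanned by $e$ and $z'$, the projections of $z$ and $y$ have coordinates $(g,\|z'\|)$ and $(a+\sqrt\rho g,\sqrt\rho\|z'\|)$. The distance from the first point to the line through the second is $\|u\|$, so
$$
\|u\|^{-2}=\frac{(a+\sqrt\rho\,g)^2}{a^2\|z'\|^2}+\frac{\rho}{a^2}.
$$
Apply Lemma 1 conditionally on $U$ and $\xi_{\le k}$, noting that $k+2\le r$. This yields
$$
\mathbb E\|u\|^{-2}=\frac{1+\rho(q-1)\mathbb Ea^{-2}}{q-2}\le\frac{1+\rho(q-1)/\tau_r}{q-2}\le\frac{1+\rho/s^2}{m-r-1}.
$$
The last step holds because the middle expression decreases in $q$. Substitution into (6) proves the lemma. $\square$

**Lemma 3 (Scalar filtering).** *Let $\theta_j$ be a Gaussian random walk with $\theta_0=0$ and increment variance $\Delta^2$. Observe $\theta_0,\dots,\theta_{w-1}$ in independent $N(0,s^2)$ noise. The optimal mean squared error $v_w$ for predicting $\theta_w$ is at least $\Delta s\tanh(w\Delta/s)$.*

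*Proof.* We have $v_0=0$ and $v_{j+1}=\Delta^2+v_js^2/(v_j+s^2)$. With $x_j=v_j/(\Delta s)$ and $\alpha=\Delta/s$, this reads $x_{j+1}=\alpha+x_j/(1+\alpha x_j)$, which increases in $x_j$. If $x_j\ge x:=\tanh(j\alpha)$, then
$$
x_{j+1}\ge\frac{\alpha+x}{1+\alpha x}\ge\frac{\tanh\alpha+x}{1+x\tanh\alpha}=\tanh((j+1)\alpha).\qquad\square
$$

**Proof of Theorem 1.** Dividing all gradients by $\mu$ reduces to the case $\mu=1$. Given $U$, take $F_t(W)=\frac12\|W-W_t^\star\|^2$, independent $N(0,\Sigma)$ noise columns and independent $N(0,\Delta^2)$ drift entries. Each such problem lies in $\mathcal M$. Fix a procedure, and let $e_t=\mathbb E\|E_t\|^2$, averaged also over $U$. We may assume that these numbers are finite for $t\le T$.

*Step 1: bound the information carried from the past.* For $t\ge2$, let $A_t=(S_t,E_t,\varrho)$. We have $E_t=X-\Omega_{t-1}$, where $X=W_t-W_{t-1}^\star$ and $\Omega_{t-1}$ is independent of $(X,S_t,\varrho,U)$. The Gaussian maximum-entropy bound gives
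$$
I(A_t;U)\le I(S_t;U\mid\varrho)+I(E_t;X)\le J_t:=M+\frac{mn}2\log\frac{e_t}{mn\Delta^2}.
$$
This accounts for any information that the procedure hides in its weights.

*Step 2: restrict to a window.* For $0\le j<w$, put $\Theta_j=W_{t+j}^\star-W_t^\star$ and $Y_j=\Theta_j-\Xi_{t+j}$. Then
$$
G_{t+j}=E_t+(W_{t+j}-W_t)-Y_j .
$$
By induction, $W_{t+w}-W_t^\star$ is a function of $A_t$ and $Y=(Y_0,\dots,Y_{w-1})$. Hence
$$
e_{t+w}\ge mn\Delta^2+\mathbb E\big\|\Theta_{w-1}-\mathbb E[\Theta_{w-1}\mid A_t,Y]\big\|^2. \tag{7}
$$

*Step 3: diagonalize in time.* Write $(\Delta^2\min\{i,j\})_{0\le i,j<w}=O\operatorname{diag}(\rho_l)O^{\mathsf T}$ with $O$ orthogonal. Apply $O^{\mathsf T}$ to the time index of $Y$. For each column $c$ and mode $l$, this produces
$$
y_{lc}=\sqrt{\rho_l}\,z_{lc}+\xi_{lc}.
$$
Given $(A_t,U)$, all the vectors $z_{lc}\sim N(0,I_m)$ and $\xi_{lc}\sim N(0,\Sigma)$ are independent. When $\rho_l=0$, take $z_{lc}$ to be an auxiliary Gaussian. Column $c$ of $\Theta_{w-1}$ equals $\sum_lO_{w-1,l}\sqrt{\rho_l}\,z_{lc}$.

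Let $\zeta_{lc}=z_{lc}-\mathbb E[z_{lc}\mid A_t,Y]$. Changing the sign of one pair $(z_{lc},\xi_{lc})$ preserves the joint law with $A_t$. It negates $\zeta_{lc}$ and fixes every other residual. Distinct residuals are therefore orthogonal in $L^2$.

For fixed $(l,c)$, the other observations are functions of $nw-1$ noise vectors and independent standard Gaussians. Adding those Gaussians to $A_t$ does not change $I(A_t;U)$. Lemma 2 thus applies with $p=nw-1$. Put $\vartheta_t=2J_t/((r-nw)(m-r))\ge0$. Then (7) gives
$$
e_{t+w}\ge[1-\vartheta_t]_+^2\,n(m-r-1)\Big(\Delta^2+\sum_lO_{w-1,l}^2\frac{\rho_ls^2}{\rho_l+s^2}\Big).
$$
The last bracket is exactly $v_w$, as the same diagonalization shows for the scalar model. Lemma 3 bounds it below by $\Delta s\tanh(w\Delta/s)$.

*Step 4: average over time.* Consider the mean of $e_t$ over $2\le t\le T-w$. If it exceeds $mn\Delta^2w$, it already exceeds the right side of (1), since $\tanh x\le x$. Otherwise, concavity of the logarithm shows that the mean of $\vartheta_t$ is at most $\vartheta$. The function $[1-x]_+^2$ is convex and nonincreasing, so the mean of $e_{t+w}$ is at least the right side of (1).

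In both cases, $T^{-1}\sum_{t\le T}e_t$ is at least $1-(w+1)/T$ times that quantity. A supremum over $U$ is at least the Haar average, which proves (1).

For (2), reveal $U$ and remove the memory restriction. The problem splits into $n$ scalar problems for each variance $\lambda_i$. Lemma 3 with $w=t-1\to\infty$ gives the first bound. The second holds because $e_t\ge mn\Delta^2$ for $t\ge2$. $\square$

### A.2 Proofs of Theorem 2 and Corollary 1

**Lemma 4 (Tracking in a realized metric).** *Let $W_{t+1}=W_t-\eta\mathcal B_t^{-1}G_t$, where the $\mathcal B_t$ are uniformly bounded self-adjoint operators on $\mathbb R^{m\times n}$, measurable with respect to $(\mathcal F_{t-1},G_t)$. Suppose that*
$$
(\eta L/\delta)I\preceq\mathcal B_t\preceq\mathcal B_{t-1}+\delta\eta\mu I .
$$
*With $K$ as in Theorem 2,*
$$
(2-3\delta)\Gamma\le\eta\,\overline{\mathbb E}\|\hat G_t\|_{\mathcal B_t^{-1}}^2+\frac{\Delta^2}{\eta}\,\overline{\mathbb E}\operatorname{tr}\mathcal B_t+L\Delta^2 .
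$$

*Proof.* Expand $E_{t+1}=E_t-\eta\mathcal B_t^{-1}G_t-\Omega_t$ in the norm of $\mathcal B_t$. The operator cancels in the cross term $\langle E_t,G_t\rangle$, so its dependence on $G_t$ is harmless there. Assumptions 2 and 3 give
$$
\mathbb E\|E_{t+1}\|_{\mathcal B_t}^2\le\mathbb E\Big[\|E_t\|_{\mathcal B_{t-1}}^2+\delta\eta\mu\|E_t\|^2-2\eta\langle E_t,H_t\rangle+\eta^2\|G_t\|_{\mathcal B_t^{-1}}^2+\Delta^2\operatorname{tr}\mathcal B_t\Big].
$$
Since $\hat G_t$ is a multiple of $G_t$ and $2x-K^2\le x^2/K^2$,
$$
\|G_t\|_{\mathcal B_t^{-1}}^2-\|\hat G_t\|_{\mathcal B_t^{-1}}^2\le\frac{\delta}{\eta L}\big[\|G_t\|^2-K^2\big]_+\le\frac{\delta}{\eta L}\Big(2\|H_t\|^2+\frac{\|\Xi_t\|^4}{K^2}\Big).
$$
Also $\mathbb E\|\Xi_t\|^4\le\chi n^2\tau_0^2=K^2L^2\Delta^2$. Sum over $t$, use $E_1=0$ and (5), and divide by $\eta T$. $\square$

**Lemma 5 (Discounted potential).** *For uniformly bounded positive definite matrices $X_t$,*
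$$
\overline{\mathbb E}\operatorname{tr}\big[X_t^{-1}(X_t^2-\beta_2X_{t-1}^2)\big]\le b\,\overline{\mathbb E}\operatorname{tr}X_t+o_T(1).
$$

*Proof.* Expanding $\operatorname{tr}[(Y-X)X^{-1}(Y-X)]\ge0$ gives $\operatorname{tr}(X^{-1}Y^2)\ge2\operatorname{tr}Y-\operatorname{tr}X$. Each summand is therefore at most $b\operatorname{tr}X_t+2\beta_2(\operatorname{tr}X_t-\operatorname{tr}X_{t-1})$, and the differences telescope. $\square$

**Proof of Theorem 2.** Including rounding, the recursions are
$$
D_t=\beta_2D_{t-1}+b\hat G_t\hat G_t^{\mathsf T}-N_t+Z_t,\qquad c_t=\beta_2c_{t-1}+\operatorname{tr}N_t/m+z_t,
$$
where $\|Z_t\|_{\rm op}\le b\varepsilon$ and $0\le z_t\le b\varepsilon$. Each $D_t$ is positive semidefinite with rank at most $k$.

*Step 1: check the memory and the metric.* Weyl's inequality gives $\|N_t\|_{\rm op}\le bK^2$. Hence $\|D_t\|_{\rm op}$ and $c_t$ are at most $K^2+\varepsilon$. The required precision takes $O(\log(m(K^2+\varepsilon)/(b\varepsilon)))=O(\ell)$ bits for each of the $mk+1$ stored numbers.

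We also have $B_t^2\preceq B_{t-1}^2+2b(K^2+\varepsilon)I$. The square root is operator monotone and $B_{t-1}\succeq\sqrt\varepsilon I$, so
$$
B_t\preceq B_{t-1}+\frac{b(K^2+\varepsilon)}{\sqrt\varepsilon}I=B_{t-1}+\delta\eta\mu I .
$$
Lemma 4 therefore applies to left multiplication by $B_t$, whose trace is $n\operatorname{tr}B_t$.

*Step 2: bound the gradient term.* Put $C_t=\sqrt{c_t+\varepsilon}\,I_m$. The recursions imply
$$
b\hat G_t\hat G_t^{\mathsf T}\preceq B_t^2-\beta_2B_{t-1}^2+N_t,\qquad \operatorname{tr}(B_t^{-1}N_t)\le\operatorname{tr}\big[C_t^{-1}(C_t^2-\beta_2C_{t-1}^2)\big].
$$
Applying Lemma 5 twice bounds the averaged gradient term in Lemma 4 by $\overline{\mathbb E}[\operatorname{tr}B_t+\operatorname{tr}C_t]+o_T(1)$. Since $n\Delta^2=\eta^2$ and $\operatorname{tr}B_t\le\operatorname{tr}D_t^{1/2}+\operatorname{tr}C_t$, we get
$$
(2-3\delta)\Gamma\le\eta\,\overline{\mathbb E}\big[2\operatorname{tr}D_t^{1/2}+3\operatorname{tr}C_t\big]+L\Delta^2+o_T(1). \tag{8}
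$$

*Step 3: bound the stored statistics.* Let $\bar N_t=\sum_{j\le t}\beta_2^{t-j}N_j$. Unrolling the recursion gives
$$
\overline{\mathbb E}[D_t+\bar N_t]\preceq n\Sigma+\overline{\mathbb E}H_tH_t^{\mathsf T}+\varepsilon I. \tag{9}
$$
By (5), the middle term on the right has trace at most $L\Gamma$. The function $X\mapsto\operatorname{tr}X^{1/2}$ is monotone, concave and subadditive on positive semidefinite matrices. Thus
$$
\overline{\mathbb E}\operatorname{tr}D_t^{1/2}\le\sqrt n\operatorname{tr}\Sigma^{1/2}+\sqrt{mL\Gamma}+m\sqrt\varepsilon .
$$

If $k<m$, the largest $2r+1$ eigenvalues of each $N_j$ are equal. Hence $\|\bar N_t\|_{\rm op}\le\operatorname{tr}\bar N_t/(2r+1)$, which also holds trivially if $k=m$. Let $\Pi$ project onto the top $r$ eigenvectors of $\Sigma$. Then $\operatorname{tr}(\Pi\bar N_t)\le\frac12\operatorname{tr}\bar N_t$, and so
$$
mc_t\le\operatorname{tr}\bar N_t+m\varepsilon\le2\operatorname{tr}\big[(I-\Pi)(D_t+\bar N_t)\big]+m\varepsilon .
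$$
Inequality (9) and Jensen's inequality now give
$$
\overline{\mathbb E}\operatorname{tr}C_t\le\sqrt{2mn\tau_r}+\sqrt{2mL\Gamma}+2m\sqrt\varepsilon .
$$

*Step 4: combine the bounds.* Substitute both estimates into (8). Use
$$
\eta m\sqrt\varepsilon=Lmn\Delta^2/\delta,\qquad (2+3\sqrt2)\,\eta\sqrt{mL\Gamma}\le\delta\Gamma+10Lmn\Delta^2/\delta .
$$
The result is
$$
(2-4\delta)\Gamma\le2n\Delta\operatorname{tr}\Sigma^{1/2}+3\sqrt2\,n\Delta\sqrt{m\tau_r}+19Lmn\Delta^2/\delta+o_T(1).
$$
Dividing by $(2-4\delta)\mu$ proves (3). $\square$

**Proof of Corollary 1.** The upper bound is Theorem 2. By (2), it remains to prove the lower bound for the tail term when $\tau_r>0$.

Take $w=\lfloor r/(8n)\rfloor\ge r/(16n)$. Then $nw\le r/8$, so
$$
\vartheta\le\frac{mr/8+mr/8}{(7r/8)(m/2)}=\frac47 .
$$
Since $s\le\sqrt{2\tau_r/m}$, we have $w\mu\Delta/s\ge1/(16\sqrt2)$. Finally, $(m-r-1)s\ge\sqrt{m\tau_r/8}$. Apply (1). $\square$

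### A.3 Proof of Theorem 3

For SGD with step $\alpha$, inequality (5) gives
$$
\mathbb E[\|E_{t+1}\|^2\mid\mathcal F_{t-1}]\le\|E_t\|^2-\alpha(2-\alpha L)\langle E_t,H_t\rangle+\alpha^2n\tau_0+mn\Delta^2. \tag{10}
$$

**Part (i).** Choose $\alpha=\Delta\sqrt{m/\tau_0}\to0$ and sum (10). This gives $\mathcal E\le n\Delta\sqrt{m\tau_0}/(\mu(1-\alpha L/2))$, which is the upper bound.

For the lower bound, fix a small $\gamma>0$ and take $r=\lceil\gamma m\rceil$ and $w=\lfloor r/(2n)\rfloor$. The hypotheses imply $n/m\to0$, $w\Delta\to\infty$ and $\vartheta\to0$. Also $(\tau_0-r)/m\le s^2\le1$. Theorem 1 yields
$$
\liminf\bar{\mathfrak R}\ge(1-\gamma)\Big(\int\lambda\,d\nu-\gamma\Big)^{1/2}.
$$
Let $\gamma\downarrow0$.

**Part (ii).** Combine (2) with Theorem 2 for $r=m$ and $\delta=\sqrt\Delta$.

**Part (iii).** The lower bound is (2). We construct a procedure that attains it.

*Step 1: define the procedure.* Fix $\delta\in(0,1/2)$. Choose a polynomial $p(x)=\sum_{j=0}^qp_jx^j$, with $q\ge1$, such that $|p(x)\sqrt{x+\delta^2}-1|\le\delta$ on $[0,1]$. Put $P=p(\Sigma)$ and $B=P^{-1}$. Then
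$$
\operatorname{tr}(P\Sigma)+\operatorname{tr}B\le\frac{2(\operatorname{tr}\Sigma^{1/2}+m\delta)}{1-\delta}. \tag{11}
$$
In this proof $C$ may depend on $\delta,\mu,L$. We next fix a small $\gamma>0$, then $A\ge1$ with $e^{-A\mu\gamma^2}\le\gamma^2$, and then a large $R$. The symbols $O$ and $o$ refer to $m\to\infty$ with all of these fixed. Let $a=\sqrt{mn\Delta}$.

Each cycle has $h=\lceil\gamma/\Delta\rceil$ averaging rounds, followed by $q$ blocks of $h'=\lceil\gamma^2/(q\Delta)\rceil$ rounds.

- During averaging, freeze the weights and accumulate $V_0=h^{-1}\sum G_t$. Let $\mathsf O$ be the event that a partial sum leaves the ball of radius $Ra$. Accumulation stops if this happens.
- On $\mathsf O^c$, keep the weights frozen. In block $j$, accumulate $V_j=(nh')^{-1}\sum G_t(G_t^{\mathsf T}V_{j-1})$. At the end of the cycle, subtract $\gamma\hat V$ from the weights, where $\hat V=\sum_jp_jV_j$. If a partial sum for some $V_j$ leaves the ball of radius $(R+1)a$, stop accumulating and use $\hat V=0$.
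- On $\mathsf O$, run SGD with step $A\Delta$ during the $q$ blocks.

The state consists of three bounded $m\times n$ arrays and two flags. Round each array to Frobenius accuracy $a\Delta^2$ after each update. For large $m$, this takes a universal constant times $mn\log(mn/\Delta)$ bits. The rounding error in each accumulated sum is $O(a\Delta)$.

Condition on the past at the start of a cycle. Let $E$ and $E^+$ be the errors at the start of this cycle and the next, and put $\Psi=\|E\|^2+a^2$. While the weights are frozen, the error has second moment at most $\|E\|^2+C\gamma a^2$.

*Step 2: analyze the ideal update.* Let $\bar G$ be the exact gradient average and $\Omega$ the total drift in the cycle. Set $E^\circ=E-\gamma P\bar G-\Omega$. Decompose $\bar G=\bar H+\bar D+\bar\Xi$, where $\bar\Xi$ is the averaged noise and $\bar H=h^{-1}\sum\nabla F_t(W_t^\star+E)$. Strong convexity and smoothness give
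$$
\langle E,\bar H\rangle\ge\mu\|E\|^2,\qquad \|\bar H\|\le L\|E\|,\qquad \mathbb E\|\bar D\|^2\le C\gamma a^2 .
$$
The matrix $X=\gamma P\bar\Xi+\Omega$ is a sum of orthogonal martingale differences. It is centered, and
$$
\mathbb E\|X\|_B^2\le\gamma n\Delta\big(\operatorname{tr}(P\Sigma)+\operatorname{tr}B\big)+C\gamma^2a^2\le C\gamma a^2 .
$$
Expand $E^\circ=E-\gamma P(\bar H+\bar D)-X$ and bound the remaining terms by Cauchy–Schwarz. This gives
$$
\mathbb E\|E^\circ\|_B^2\le\|E\|_B^2-2\gamma\mu\|E\|^2+\gamma n\Delta\big(\operatorname{tr}(P\Sigma)+\operatorname{tr}B\big)+C\gamma^{3/2}\Psi. \tag{12}
$$

*Step 3: control the sampled products.* Work on $\mathsf O^c$, and consider a block with input $V$. This input is known at the start of the block and satisfies $\|V\|\le(R+1)a$. Write
$$
G_tG_t^{\mathsf T}-n\Sigma=(\Xi_t\Xi_t^{\mathsf T}-n\Sigma)+(H_t\Xi_t^{\mathsf T}+\Xi_tH_t^{\mathsf T})+H_tH_t^{\mathsf T}.
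$$
Multiply by $V/(nh')$ and sum over the block. The first two terms give martingales. By Assumption 2 and $\lambda_1\le1$, their terminal second moments are at most
$$
\frac{\chi m}{h'}(R+1)^2a^2=O(m\Delta)\,a^2\quad\text{and}\quad \frac{Cm\Psi}{nh'}(R+1)^2a^2=O\big((m\Delta)^2\big)\Psi .
$$
For the third term, the expected sum of norms is $O(\Psi a/n)=O(m\Delta)\Psi/a$.

Let $\epsilon=(m\Delta)^{1/4}$, and apply Doob's and Markov's inequalities. Outside an event of probability $O(\epsilon^2)\Psi/a^2$, all these partial sums are at most $\epsilon a$ in every block. In that case, since $\|\Sigma\|_{\rm op}\le1$, no overflow occurs for large $m$, and $\|\hat V-P\bar G\|=O(\epsilon a)$. On the exceptional event this difference is $O(a)$. Therefore
$$
\mathbb E\big[\|\hat V-P\bar G\|^2;\mathsf O^c\big]=O(\epsilon^2)\Psi .
$$
Since $\mathbb E\|E^\circ\|^2\le C\Psi$, it follows that
$$
\mathbb E\big[\|E^+\|_B^2;\mathsf O^c\big]\le\mathbb E\|E^\circ\|_B^2+o(1)\Psi. \tag{13}
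$$

*Step 4: control overflow.* Doob's inequality gives $\mathbb P(\mathsf O)\le C\Psi/(\gamma R^2a^2)$. Let $E'$ be the error after averaging. By (10), after $j$ SGD steps the conditional mean squared error is at most
$$
e^{-A\mu\Delta j}\|E'\|^2+2Aa^2/\mu .
$$
Choose $R$ so that $2Aa^2\,\mathbb P(\mathsf O)/\mu\le\gamma^2\Psi$. Since $qh'\Delta\ge\gamma^2$,
$$
\mathbb E\big[\|E^+\|_B^2;\mathsf O\big]\le C\gamma^2\Psi. \tag{14}
$$
The same estimates bound the mean squared error by $C\Psi$ throughout the blocks.

*Step 5: sum over cycles.* By (13) and (14), inequality (12) holds with $E^+$ in place of $E^\circ$ for large $m$. Telescoping shows that the average of $\mathbb E\|E\|^2$ over cycle starts is at most
$$
\frac{n\Delta(\operatorname{tr}(P\Sigma)+\operatorname{tr}B)+C\sqrt\gamma\,a^2}{2\mu-C\sqrt\gamma}.
$$
During averaging, the mean squared error grows by at most $C\gamma a^2$. The blocks occupy at most a $2\gamma$ fraction of each cycle. Together with (11), these facts give
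$$
\limsup\bar{\mathfrak R}\le\frac{\int\sqrt\lambda\,d\nu+\delta}{1-\delta}+C\sqrt\gamma .
$$
Let $\gamma\downarrow0$ and then $\delta\downarrow0$. $\square$

### A.4 Proof of Theorem 4

The lower bound is Corollary 1 with $r=k/2$.

For the upper bound, put $X_t=(D_t^L+\varepsilon I)^{1/2}$ and $Y_t=(D_t^R+\varepsilon I)^{1/2}$. Update (4) uses the operator $\mathcal B_t=Y_t^{1/2}\otimes X_t^{1/2}$, whose eigenvalues lie between $\sqrt\varepsilon$ and $\sqrt{K^2+\varepsilon}$. We have $X_t^2\preceq(1+bK^2/\varepsilon)X_{t-1}^2$, and likewise for $Y_t$. Operator monotonicity gives $\mathcal B_t\preceq(1+bK^2/\varepsilon)^{1/2}\mathcal B_{t-1}$. Thus Lemma 4 applies with $\delta=1/4$ once $b$ is small enough.

Define
$$
Q_t=\operatorname{tr}X_t^2+(m/k)^3\operatorname{tr}\big[(I-\Sigma)X_t^2\big].
$$
The smallest $m-k$ eigenvalues of $X_t^2$ sum to at most $\operatorname{tr}[(I-\Sigma)X_t^2]$. Also $\operatorname{tr}Y_t^2\le\operatorname{tr}X_t^2$, because $n\le m$. For $\theta\in\{1/4,1/2\}$, Hölder's inequality therefore gives
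$$
\operatorname{tr}X_t^{2\theta}\le2k^{1-\theta}Q_t^\theta,\qquad \operatorname{tr}Y_t^{2\theta}\le n^{1-\theta}Q_t^\theta .
$$
In particular, $\operatorname{tr}\mathcal B_t\le2(nk)^{3/4}Q_t^{1/2}$.

Next, $\|\hat G_t\|_{\mathcal B_t^{-1}}^2\le\|X_t^{-1/2}\hat G_t\|\,\|\hat G_tY_t^{-1/2}\|$. We have $b\hat G_t\hat G_t^{\mathsf T}\preceq X_t^2-\beta_2X_{t-1}^2$, and the analogous inequality holds for $Y_t$. Cauchy–Schwarz and Lemma 5 yield
$$
\overline{\mathbb E}\|\hat G_t\|_{\mathcal B_t^{-1}}^2\le\big(\overline{\mathbb E}\operatorname{tr}X_t\cdot\overline{\mathbb E}\operatorname{tr}Y_t\big)^{1/2}+o_T(1)\le\sqrt2\,(nk)^{1/4}\big(\overline{\mathbb E}Q_t\big)^{1/2}+o_T(1).
$$

As in (9), $\overline{\mathbb E}X_t^2\preceq n\Sigma+\overline{\mathbb E}H_tH_t^{\mathsf T}+\varepsilon I$. The assumed upper bound on $L\Delta$ then implies
$$
\overline{\mathbb E}Q_t\le nk+2(m/k)^3(L\Gamma+m\varepsilon)\le33nk+2\Gamma/\Delta .
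$$
Substituting into Lemma 4 and using $L\Delta\le1$, we obtain
$$
\tfrac54\Gamma\le(2+\sqrt2)\,\Delta\sqrt{nk}\,\sqrt{33nk+2\Gamma/\Delta}+\Delta+o_T(1).
$$
Hence $\Gamma\le Cnk\Delta+o_T(1)$, and (5) completes the proof. $\square$
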